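# Minimax Identification of Partially Observed Bilinear Dynamical Systems of Arbitrary State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Markov-like parameters of a uniformly stable, partially observed bilinear dynamical system (BLDS) can be learned from one trajectory when the hidden state may have any dimension. For $p$ inputs and decay rate $\rho$, let $s=4\log(1/\rho)/\log(p+1)$. The minimax squared error from $T$ samples is of order $T^{-(s+1)/(s+3)}$, with no logarithmic gap. Independent spherical inputs attain this rate, and adaptive inputs cannot improve it. In particular, $O(\varepsilon^{-6})$ samples give accuracy $\varepsilon$ for every $\rho<1$, whatever the history length and the state dimension. The best linear estimator has error of order $T^{-s/(s+2)}$, so the usual least squares estimator is polynomially suboptimal. Up to logarithms, we attain the minimax rate in polynomial time, with independent inputs when $\rho\le(p+1)^{-1/4}$ and with designed inputs for every $\rho$.

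## 1 Introduction

Bilinear models are often obtained by lifting a nonlinear system to a larger state space. The hidden dimension is then large and unknown, which calls for guarantees that do not involve it. Sattar, Jedra, Fazel and Dean [1] gave the first finite sample analysis of partially observed BLDS. They introduced uniform stability, drew inputs from a sphere, and estimated the Markov-like parameters up to a history length $L$ by least squares. The recent tutorial [2] analyzes the same estimator. There are about $(p+1)^L$ such parameters, and accuracy $\varepsilon$ requires $\rho^L\approx\varepsilon$. The resulting sample complexity is a power of $1/\varepsilon$ whose exponent diverges as $\rho\to1$.

The closest result for systems of unknown order is due to Sarkar, Rakhlin and Dahleh [3]. For switched linear systems with $q$ modes and mean-square decay rate $\rho^2$, they obtain squared error $\tilde O(N^{-\Delta})$ from $N$ rollouts, where $\Delta=\log(\rho^{-2})/\log(q\rho^{-2})$. In our notation $\Delta=s/(s+2)$, which again degenerates as $\rho\to1$. Bounds that do not count states are also known for weighted automata of bounded Hankel nuclear norm [4] and for stable parameter-varying systems [5]. They control the generalization gap for independent samples and do not determine an estimation rate.

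Our analysis draws on tensor approximation. Tensors whose unfoldings have decaying singular values are close to low-rank tensor trains [6–9], and covering numbers of tensor networks of given rank appear in [10]. The tensor-train structure of automata with a given number of states is used in [11]. To our knowledge, the following question has not been studied:

> *How long a trajectory is needed to learn a uniformly stable BLDS whose hidden state may have any dimension?*

The difficulty is that neither parameter count gives the answer. The number of state-space parameters is unbounded, while counting Markov-like parameters ignores the constraints that stability places on them.

**Contributions:**

- **Minimax rate:** Theorem 1 gives the dimension-free rate up to constants for every history length. It gives the rate for each finite state dimension up to logarithms.
- **Metric entropy:** The class of all uniformly stable BLDS has metric entropy of order $\varepsilon^{-4/(s+1)}$ (§4.1–4.3).
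- **Linear estimators:** Theorem 2 gives their exact rate, so no sharper analysis of the estimator in [1, 2] can reach the minimax rate.
- **Efficient algorithms:** Theorem 3 attains the minimax exponent in polynomial time.

We set up the problem in §2, state the results in §3 and explain the analysis in §4. We compare exponents in §5 and conclude in §6. The appendices contain the proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $p,m,\kappa,\rho,\sigma$ of §2, and never on $n,L,T$. The symbol $\tilde O$ also hides logarithms. $N(\mathcal X,\eta)$ is the least number of Frobenius balls of radius $\eta$ that cover $\mathcal X$. An $\eta$-net is a subset of $\mathcal X$ within $\eta$ of each point of $\mathcal X$. There is always a $2\eta$-net of size at most $N(\mathcal X,\eta)$.

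## 2 Preliminaries

### 2.1 Problem Formulation

The system starts at $x_0=0$ and evolves as
$$x_{t+1}=(u_t\circ A)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,$$
where $u_t\in\mathbb R^p$, $y_t\in\mathbb R^m$ and $u\circ A:=A_0+\sum_{i=1}^p(u)_iA_i$. The noise vectors $w_t,z_t$ are mutually independent, centered and $\sigma^2$-subgaussian, with $\sigma>0$. The learner observes $\{(u_t,y_t)\}_{t=0}^{T-1}$, where $T\ge2$.

### 2.2 Input Choice & Stability

Unless stated otherwise, the inputs are i.i.d. uniform on $\mathcal U:=\sqrt p\,\mathcal S^{p-1}$ and independent of the noise.

**Definition 1 (Uniform stability [1]).** Let $\kappa\ge1$ and $0<\rho<1$. The system is $(\mathcal U,\kappa,\rho)$-uniformly stable if $\{u\circ A:u\in\mathcal U\}$ has joint spectral radius below $\rho$ and
$$\|(v_1\circ A)\cdots(v_k\circ A)\|\le\kappa\rho^k\qquad\text{for all }k\ge1,\ v_1,\dots,v_k\in\mathcal U .$$

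**Assumption 1.** The system is $(\mathcal U,\kappa,\rho)$-uniformly stable, and $\|B\|,\|C\|,\|D\|\le1$.

Let $\mathfrak S_n$ be the class of such systems with state dimension at most $n$, with any admissible noise laws. Let $\mathfrak S_\infty=\bigcup_n\mathfrak S_n$. Throughout,
$$q:=p+1,\qquad s:=\frac{4\log(1/\rho)}{\log q},\qquad\text{so that}\quad\rho^4=q^{-s}.$$

## 3 Learning the Markov-like Parameters

Write $\bar u=(1,u)\in\mathbb R^q$ and $\Pi_{t,\ell}=(u_{t-1}\circ A)\cdots(u_{t-\ell+1}\circ A)$. Define the features
$$\phi_{t,0}=u_t,\qquad \phi_{t,\ell}=\bar u_{t-1}\otimes\cdots\otimes\bar u_{t-\ell+1}\otimes u_{t-\ell},$$
of dimensions $d_0=p$ and $d_\ell=pq^{\ell-1}$. Let $G_0=D$, and let $G_\ell\in\mathbb R^{m\times d_\ell}$ collect the Markov-like parameters $CA_{i_1}\cdots A_{i_{\ell-1}}B$. Then $G_\ell\phi_{t,\ell}=C\Pi_{t,\ell}Bu_{t-\ell}$, and with $G=[G_0\ G_1\ \cdots]$,
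$$y_t=f_t(G)+\xi_t,\qquad f_t(G):=\sum_{\ell=0}^tG_\ell\phi_{t,\ell},\qquad \xi_t:=z_t+\sum_{\ell=1}^tC\Pi_{t,\ell}w_{t-\ell}.$$

The matrix estimated in [1] is $G_{\le L}=[G_0\cdots G_L]$. For $n,L\in\{1,2,\dots,\infty\}$, define
$$\mathcal R(T,n,L):=\inf_{\hat G}\ \sup_{\mathfrak S_n}\ \mathbb E\|\hat G-G_{\le L}\|_F^2 .$$
For $L=\infty$, this loss is the steady-state mean squared error in predicting the noiseless output on fresh inputs. Using the operator norm, as in [1], changes the risk by at most a factor $m$.

**Theorem 1 (Minimax rate).** *For all $T,n,L$,*
$$\frac{\min\{n^2,\ q^L,\ T^{2/(s+3)}\}}{T}\ \lesssim\ \mathcal R(T,n,L)\ \lesssim\ \frac{\min\{n^2\log^2T,\ q^L,\ T^{2/(s+3)}\}}{T}.$$
*In particular,*
$$\mathcal R(T,\infty,\infty)\asymp T^{-(s+1)/(s+3)} .$$
*The lower bound also holds when the inputs are chosen adaptively subject to $\|u_t\|\le\sqrt p$.*

The first two terms are parameter counts, and the third is the new one. It shows that the exponential growth in $L$ stops once $q^L$ reaches $T^{2/(s+3)}$. Accuracy $\varepsilon$ for all of $G$ takes $T\asymp\varepsilon^{-2-4/(s+1)}$ samples.

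**Remark 1 (Explicit constants).** The exponent is always below $6$, and this does not hide an exponential constant. Appendix A.3 shows that $\mathrm{poly}(p,m,\kappa,\sigma,\frac1{1-\rho},\log\frac1\varepsilon)\cdot\varepsilon^{-6}$ samples suffice, for a universal polynomial.

Call an estimator *linear* if it is linear in $(y_0,\dots,y_{T-1})$, with coefficients that may depend arbitrarily on the inputs. Examples are the least squares estimator of [1] with any fixed history length, and ridge or kernel regression with fixed hyperparameters. Let $\mathcal R_{\rm lin}$ be the minimax risk over linear estimators.

**Theorem 2 (Linear estimators).** *If $n\ge2^q(1+\log_2T)$, then*
$$\mathcal R_{\rm lin}(T,n,L)\asymp\frac{\min\{q^L,\ T^{2/(s+2)}\}}{T}.$$
*The lower bound holds for any open-loop inputs with $\|u_t\|\le\sqrt p$.*

For $L=\infty$, linear estimators are therefore limited to $T^{-s/(s+2)}$. This is already true when $n$ is of order $\log T$, where the minimax risk is $\tilde O(1/T)$.

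**Theorem 3 (Polynomial time).** *The following hold uniformly over $\mathfrak S_\infty$.*

*(a) With i.i.d. spherical inputs, an estimator computed in $\tilde O(T^3)$ operations satisfies*
$$\mathbb E\|\hat G-G\|_F^2\lesssim T^{-\min\{\frac{s+1}{s+3},\frac{s}{s+1}\}}\log^3T .$$
*This is the minimax exponent whenever $\rho\le q^{-1/4}$.*

*(b) With a randomized open-loop input sequence in $\mathcal U$, an estimator computed in factored form in $\tilde O(T^{5/3})$ operations satisfies*
$$\mathbb E\|\hat G-G\|_F^2\lesssim T^{-\frac{s+1}{s+3}}\log^5T .$$

## 4 Sample Complexity Analysis

Upper bounds can be applied to each output coordinate, and lower bounds can use a single coordinate. We therefore take $m=1$ from now on, and set
$$K=\frac{\sqrt p\,\kappa^2}{\rho},\qquad M=\frac{2K}{1-\rho},\qquad \tau=\Big\lceil\frac1{1-\rho}\Big\rceil,\qquad \nu^2=\sigma^2\Big(1+\frac{\kappa^2}{(1-\rho)^2}\Big).$$
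Let $\mathcal G_n$ be the set of sequences $G$ that arise from $\mathfrak S_n$. We bound the entropy of $\mathcal G_n$, convert entropy into risk, and construct matching hard instances. Appendix B.1 assembles these steps.

### 4.1 Metric Entropy

For $\ell\ge1$, pad the last index of $G_\ell$ and $\phi_{t,\ell}$ with a leading zero, and view both as tensors in $(\mathbb R^q)^{\otimes\ell}$. For such a tensor $X$ and $0\le k\le\ell$, the *unfolding* $X^{\langle k\rangle}$ is the $q^k\times q^{\ell-k}$ matrix whose rows carry the first $k$ indices.

**Lemma 1.** *Under Assumption 1:*

1. *$\mathbb E\,\phi_{t,\ell}\phi_{t,k}^\top$ is the identity (before padding) if $k=\ell$, and zero otherwise. Also $\|\phi_{t,\ell}\|^2=d_\ell$.*
2. *$|G_\ell\phi_{t,\ell}|\le K\rho^\ell$ and $\|G_\ell\|_F\le K\rho^\ell$.*
3. *Every unfolding satisfies $\|G_\ell^{\langle k\rangle}\|_*\le K\rho^\ell$.*
4. *Given the inputs, $(\xi_0,\dots,\xi_{T-1})$ is a centered $\nu^2$-subgaussian vector.*

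Part 3 is the constraint that parameter counting misses.

**Proposition 1.** *For $0<\varepsilon\le1$,*
$$\log N(\mathcal G_\infty,\varepsilon)\lesssim\varepsilon^{-4/(s+1)},\qquad \log N(\mathcal G_n,\varepsilon)\lesssim n^2\log^2(e/\varepsilon).$$

The exponent has a simple explanation. An unfolding of $G_\ell$ can have rank above $r$ only if $q^\ell>r^2$, and then $\rho^{2\ell}<r^{-s}$. By part 3, truncating it to rank $r$ costs about $r^{-1-s}$ in squared error. What remains has about $r^2$ parameters. Balancing $r^{-1-s}$ against $r^2/T$ gives $r=T^{1/(s+3)}$. Appendix A gives the proof, which varies the rank and precision across scales to avoid logarithms.

### 4.2 Estimation over a Net

**Proposition 2.** *Let $\mathcal N$ be a finite $\varepsilon$-net of $\mathcal G_n$, and let $\hat G$ minimize $\sum_t(y_t-f_t(G'))^2$ over $G'\in\mathcal N$. For every system in $\mathfrak S_n$,*
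$$\mathbb E\|\hat G-G\|_F^2\le384\,\varepsilon^2+1536\,(\nu^2+M^2\tau)\,\frac{1+\log|\mathcal N|}{T}.$$

There may be far more relevant features than samples, so persistence of excitation in the sense of [1] is unavailable. We prove it only along differences of stable systems. Blocking at the full memory length would lose a factor $\log T$. We instead use that an output of size $2^{-j}$ is essentially determined by the last $O(j)$ inputs. The proof is in Appendix B.2.

### 4.3 Analysis of the Lower Bound

**Proposition 3.** *Let $k\ge0$ and $r=q^k$, and suppose $n\ge4r$ and $L\ge2k+2$. For any adaptive inputs with $\|u_t\|\le\sqrt p$ and any estimator,*
$$\sup_{\mathfrak S_n}\mathbb E\|\hat G-G_{\le L}\|_F^2\gtrsim\min\{r^{-1-s},\ r^2/T\}.$$

The hard system, given in Appendix B.3, stores $k$ inputs as a Kronecker product. It applies an unknown $r\times r$ contraction and then contracts the result against $k$ later inputs. Combining Proposition 2 with Proposition 3 at $T\asymp r^{s+3}$ also shows that the first bound in Proposition 1 is tight as $\varepsilon\to0$.

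### 4.4 Analysis of the Correlation Estimator

The remaining upper bounds use the unbiased linear estimator
$$\tilde G_\ell:=\frac1{T-\ell}\sum_{t=\ell}^{T-1}y_t\phi_{t,\ell}^\top .$$

**Proposition 4.** *For $0\le\ell\le T/2$ we have $\mathbb E\|\tilde G_\ell-G_\ell\|_F^2\lesssim q^\ell/T$. If also $\ell\ge1$, then*
$$\mathbb E\big\|(\tilde G_\ell-G_\ell)^{\langle\lfloor\ell/2\rfloor\rangle}\big\|\lesssim\ell^2\Big(\frac{q^{\ell/4}}{\sqrt T}+\frac{q^{\ell/2}\sqrt{\log T}}{T}\Big).$$

The proof is in Appendix B.4. Theorems 2 and 3 are proved in Appendices C and D.

## 5 Numerical Illustration

The table gives the exponent $a$ in the sample size $T\approx\varepsilon^{-a}$ for $p=2$, the input dimension used in the experiments of [1]. The entries are computed from the theorems and are not simulation results.

| $\rho$ | $s$ | Best linear estimator | Theorem 3(a) | Minimax, and Theorem 3(b) |
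|---|---|---|---|---|
| 0.5 | 2.52 | 3.58 | 3.14 | 3.14 |
| 0.75 | 1.05 | 5.82 | 3.95 | 3.95 |
| 0.9 | 0.38 | 12.43 | 7.21 | 4.89 |
| 0.99 | 0.037 | 111.3 | 56.7 | 5.86 |

## 6 Conclusion and Future Direction

Uniform stability makes partially observed BLDS learnable at the rate $T^{-(s+1)/(s+3)}$ in every state dimension. This rate is optimal, and only nonlinear estimators reach it.

Two questions remain open. We do not know whether a polynomial-time estimator attains the minimax exponent from i.i.d. inputs when $\rho>q^{-1/4}$. We also do not know whether the factor $\log^2T$ is needed when $n$ is small.

## Appendix A: Stability and Metric Entropy

### A.1 Proof of Lemma 1

We have $\mathbb E\,\bar u\bar u^\top=I_q$ and $\|\bar u\|^2=q$. For $k>\ell$, the centered input $u_{t-k}$ enters $\phi_{t,k}$ linearly and does not enter $\phi_{t,\ell}$. This gives part 1. The first bound in part 2 follows from Assumption 1, and the second follows from the first by taking second moments.

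For part 3, let $\bar B=[0\ B]$. For $k<\ell$ we have $G_\ell^{\langle k\rangle}=O_kR_{\ell-k}$. Here $O_k$ has rows $CA_{i_1}\cdots A_{i_k}$, and $R_j$ has columns $A_{i_1}\cdots A_{i_{j-1}}\bar Be_{i_j}$. For a string $v=(v_1,\dots,v_j)$ of points of $\mathcal U$, write $\psi(v)=\bar v_1\otimes\cdots\otimes\bar v_j$. For strings of the matching length, stability gives
$$\|\psi(v)^\top O_k\|=\Big\|C\prod_{i\le k}(v_i\circ A)\Big\|\le\kappa\rho^k,\qquad \|R_j\psi(v)\|=\Big\|\prod_{i<j}(v_i\circ A)\,Bv_j\Big\|\le\sqrt p\,\kappa\rho^{j-1}.\tag{A.1}$$
For a uniformly random string, $\psi(v)$ is isotropic. Hence $\|O_k\|_F$ and $\|R_j\|_F$ obey the same bounds, and $\|O_kR_{\ell-k}\|_*\le\|O_k\|_F\|R_{\ell-k}\|_F\le K\rho^\ell$. The unfolding with $k=\ell$ is the transpose of the one with $k=0$.

For part 4, the coefficient of $w_j$ in $\sum_ta_t\xi_t$ has norm at most $\kappa\sum_{t>j}|a_t|\rho^{t-j-1}$. By Young's convolution inequality, the squares of these norms sum to at most $\kappa^2\|a\|^2/(1-\rho)^2$. Independence of the noise vectors completes the proof. ∎

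### A.2 Covering One Block

Let $\mathcal B_\ell$ be the set of tensors in $(\mathbb R^q)^{\otimes\ell}$ whose unfoldings all have nuclear norm at most $1$. For real $r>0$, let $\mathcal T_r$ be the set whose unfoldings all have rank at most $r$. Lemma 2 is the standard truncation argument [6–9], and Lemma 3 is a variant of the count in [10]. In both we track how many unfoldings actually matter.

**Lemma 2.** *Let $h$ be the number of $k\in\{0,\dots,\ell\}$ with $\min(q^k,q^{\ell-k})>r$. For each $X\in\mathcal B_\ell$ there is $Y\in\mathcal T_r$ with $\|Y\|_F\le1$ and $\|X-Y\|_F^2\le h/r$.*

*Proof.* For each such $k$, let $P_k$ act on the first $k$ indices by projecting onto the top $\lfloor r\rfloor$ left singular vectors of $X^{\langle k\rangle}$. For other $k$, let $P_k=I$. Put $Y=P_0P_1\cdots P_\ell X$.

After $P_k$ is applied, the $k$th unfolding has rank at most $r$. The projections applied later multiply that unfolding on the left, so $Y\in\mathcal T_r$.

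If $\lambda_1\ge\lambda_2\ge\cdots$ are the singular values of $X^{\langle k\rangle}$, then $\sum_{i>r}\lambda_i^2\le\lambda_{\lfloor r\rfloor+1}\le1/r$. Any orthogonal projection satisfies $\|X-PZ\|_F^2\le\|X-PX\|_F^2+\|X-Z\|_F^2$. Iterating this inequality gives the error bound. ∎

**Lemma 3.** *Let $r\ge1$ and $g=3+(\ell-2\log_qr)_+$. Then*
$$\log N(\{Y\in\mathcal T_r:\|Y\|_F\le H\},\eta)\le g\,q\,r^2\log(1+2gH/\eta).$$

*Proof.* Let $k_0=\lfloor\min(\log_qr,\ell/2)\rfloor$ and $k_1=\ell-k_0$. Let $U_{k_0}$ be the identity of size $q^{k_0}$. For $k_0<k\le k_1$, let $U_k$ hold an orthonormal basis of the column space of $Y^{\langle k\rangle}$. Pad each $U_k$ with zeros to $\lfloor r\rfloor$ columns.

Every column of $Y^{\langle k\rangle}$ lies in $\mathrm{range}(U_{k-1})\otimes\mathbb R^q$. Therefore
$$U_k=(U_{k-1}\otimes I_q)V_k,\quad\|V_k\|\le1,\qquad Y^{\langle k_1\rangle}=H\,U_{k_1}W,\quad\|W\|_F\le1 .$$
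Thus $Y$ is a multilinear function of the $k_1-k_0+1\le g$ matrices $V_k,W$. Each lies in the unit ball of a normed space of dimension at most $qr^2$. Moving one of them by $\delta$ within its ball moves $Y$ by at most $H\delta$. Apply Lemma 5(a) to each with $\delta=\eta/(gH)$. ∎

**Lemma 4.** *For each $\alpha\in(0,4)$ there is $c_\alpha$, depending only on $\alpha$ and $q$, such that for all $\ell\ge1$ and $\eta>0$,*
$$\log N(\mathcal B_\ell,\eta)\le c_\alpha\,q^{\ell(1-\alpha/4)}\eta^{-\alpha}.$$

*Proof.* Put $\zeta=\eta q^{\ell/4}$, so that the claimed bound is $c_\alpha q^\ell\zeta^{-\alpha}$. For $j\ge0$, let $r_j=q^{\ell/2-j}$ and $a_j=\sqrt{2jq^j}$. At rank $r_j$, the indices counted in Lemma 2 satisfy $|k-\ell/2|<j$, so there are at most $2j$ of them. Each $X\in\mathcal B_\ell$ therefore has approximations $X_j\in\mathcal T_{r_j}$ with
$$\|X-X_j\|_F\le a_jq^{-\ell/4},\qquad X_j=0\ \text{ for }j>\ell/2 .$$

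Let $J$ be the largest $j$ with $a_j\le\zeta/2$. Then $\|X-X_J\|_F\le\eta/2$ and $X_J=\sum_{J\le j\le\ell/2}(X_j-X_{j+1})$. The $j$th difference lies in $\mathcal T_{2r_j}$ and has norm at most $2a_{j+1}q^{-\ell/4}$. Cover it at radius $2^{J-j-2}\eta$ using Lemma 3, where $g\le2j+3$. These radii sum to at most $\eta/2$, so
$$\log N(\mathcal B_\ell,\eta)\le\sum_{j\ge J}4(2j+3)q^{\ell-2j+1}\log\Big(1+\frac{2^{j-J+4}(2j+3)a_{j+1}}{\zeta}\Big)\le c\,q^{\ell-2J}(J+1)^2\log\Big(e+\frac1\zeta\Big),$$
with $c$ depending only on $q$.

If $\zeta\le1$, the claim follows because $\zeta^\alpha\log(e+1/\zeta)$ is bounded. If $\zeta>1$, then $\zeta<2a_{J+1}$, so $\zeta^\alpha$ is at most a constant times $(J+1)^2q^{\alpha J/2}$. The claim follows because $(J+1)^4q^{-(2-\alpha/2)J}$ is bounded in $J$. ∎

### A.3 Proof of Proposition 1 and Remark 1

**Arbitrary dimension.** Let $\alpha_*=4/(s+1)$, and define the real number $\ell_*$ by $q^{\ell_*}=\varepsilon^{-\alpha_*}$. Cover block $\ell$ at radius $\varepsilon_\ell=\varepsilon/(2+2|\ell-\ell_*|)$, so that $\sum_\ell\varepsilon_\ell^2\le\varepsilon^2$.

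Block $0$ has entropy at most $p\log(1+2/\varepsilon_0)\lesssim\varepsilon^{-\alpha_*}$. For $\ell\ge1$, Lemma 1 gives $G_\ell\in K\rho^\ell\mathcal B_\ell$. Apply Lemma 4 with $\alpha=\alpha_*/2$ if $\ell\le\ell_*$, and with $\alpha=(\alpha_*+4)/2$ otherwise. Since $\rho=q^{-s/4}$,
$$\log N(K\rho^\ell\mathcal B_\ell,\varepsilon_\ell)\lesssim q^{\ell(1-\alpha/\alpha_*)}\varepsilon_\ell^{-\alpha}\lesssim\varepsilon^{-\alpha_*}\,q^{(\ell-\ell_*)(1-\alpha/\alpha_*)}(1+|\ell-\ell_*|)^4 .$$
The power of $q$ decays geometrically on both sides of $\ell_*$. The entropies therefore sum to $\lesssim\varepsilon^{-\alpha_*}$. In particular, all but finitely many of the covers consist of one ball, and their product is the required finite cover.

**Dimension $n$.** Let $L_0=\lceil\tau\log(2M/\varepsilon)\rceil$. The blocks beyond $L_0$ have total norm at most $\varepsilon/2$. The sum $\sum_{\ell\le L_0}G_\ell\phi_{t,\ell}$ is a multilinear form in $\bar u_t,\dots,\bar u_{t-L_0}$, and its coefficient tensor is an isometric image of $G_{\le L_0}$.

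Split these inputs into recent and older ones at any position. The form depends on the older inputs only through an $n$-dimensional state, and is affine in that state. So the tensor lies in $\mathcal T_{n+1}$. Lemma 3 with $H=M$ and $\eta=\varepsilon/2$ gives the second bound.

**Explicit constants.** The class grows with $\rho$, so we may assume $\rho\ge1/2$. Keep $L_0$ as above and let $r=\lceil L_0^2K^2/\varepsilon^2\rceil$. Lemma 2 moves each block $1\le\ell\le L_0$ into $\mathcal T_r$ at squared cost at most $\varepsilon^2/L_0$. Cover these blocks by Lemma 3, and block $0$ by Lemma 5(a), at radius $\varepsilon/\sqrt{L_0+1}$. This gives
$$\log N(\mathcal G_\infty,3\varepsilon)\le c\,qL_0^2r^2\log(eL_0K/\varepsilon)$$
with $c$ absolute. Proposition 2, applied to each output at accuracy proportional to $\varepsilon/\sqrt m$, now proves Remark 1. ∎

## Appendix B: Proof of Theorem 1

### B.1 Combining the Propositions

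Propositions 1 and 2 with $\varepsilon^2=T^{-(s+1)/(s+3)}$ give the upper bound $T^{2/(s+3)}/T$. With $\varepsilon^2=1/T$ they give $n^2\log^2T/T$. The term $q^L/T$ matters only when $q^L\le T$. In that case $L\le T/2$, and we sum Proposition 4 over $\ell\le L$.

For the lower bound, first let $n\ge4$ and $L\ge2$. Take the largest $k$ with $4q^k\le n$, $2k+2\le L$ and $q^k\le T^{1/(s+3)}$. The last condition gives $r^{-1-s}\ge r^2/T$, and maximality gives $r^2\gtrsim\min\{n^2,q^L,T^{2/(s+3)}\}$. Proposition 3 gives the claim.

If $n<4$ or $L=1$, a lower bound of order $1/T$ suffices. Take $D=\pm\delta e_1^\top$ with $\delta=\min\{1,\sigma/(2\sqrt{pT})\}$ and all other matrices zero. Then apply the testing argument of B.3 to this one sign. ∎

### B.2 Proof of Proposition 2

Below, $\Delta$ ranges over $\mathcal N-G$. We write $\hat\Delta=\hat G-G$ and $f(\Delta)=(f_t(\Delta))_{t<T}$. We twice use the following consequence of Jensen's inequality: if $\mathbb Ee^{\lambda X_\Delta}\le1$ for every $\Delta$, then $\mathbb E\max_\Delta X_\Delta\le\lambda^{-1}\log|\mathcal N|$.

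**Step 1) In-sample error.** This is the offset argument of [12, 13]. Choose $\Delta^\circ$ with $\|\Delta^\circ\|_F\le\varepsilon$. Optimality of $\hat G$ gives
$$\tfrac12\|f(\hat\Delta)\|^2\le\|f(\Delta^\circ)\|^2-2\langle\xi,f(\Delta^\circ)\rangle+\max_\Delta\Big\{2\langle\xi,f(\Delta)\rangle-\tfrac12\|f(\Delta)\|^2\Big\}.$$
By Lemma 1, the first two terms together have mean at most $T\varepsilon^2$. Each variable in braces satisfies the exponential bound with $\lambda=1/(4\nu^2)$. Hence
$$\mathbb E\|f(\hat\Delta)\|^2\le2T\varepsilon^2+8\nu^2\log|\mathcal N|.\tag{B.1}$$

**Step 2) Splitting by amplitude.** Fix $\Delta$ and extend the inputs to negative times. Let
$$F_t=\sum_{\ell\ge0}\Delta_\ell\phi_{t,\ell},\qquad F_t^{(k)}=\sum_{\ell<k}\Delta_\ell\phi_{t,\ell}.$$
By Lemma 1, both are bounded by $M$, they differ by at most $M\rho^k$, and $\mathbb EF_t^2=\|\Delta\|_F^2$. Since $f_t(\Delta)=F_t^{(t+1)}$,
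$$\sum_{t<T}F_t^2\le\|f(\Delta)\|^2+2M^2\tau.\tag{B.2}$$

For $j\ge1$ let $k_j=(j+1)\tau$. As $\rho^\tau\le1/2$, we have $|F_t-F_t^{(k_j)}|\le M2^{-j-1}$. Define
$$I_{t,j}=\mathbf 1\{|F_t^{(k_j)}|\ge M2^{-j}\},\qquad Z_t=M^2\sum_{j\ge1}4^{-j}I_{t,j}.$$
We claim that
$$F_t^2/16\le Z_t\le6F_t^2.\tag{B.3}$$
If $Z_t>0$ and $j$ is the least index with $I_{t,j}=1$, then $|F_t|\ge M2^{-j-1}$ and $Z_t\le\frac43M^24^{-j}$. This gives the upper bound. If $F_t\ne0$, take the least $j\ge1$ with $|F_t|\ge M2^{1-j}$. Then $I_{t,j}=1$ and $|F_t|\le M2^{2-j}$, which gives the lower bound.

**Step 3) Blocking each amplitude separately.** For a residue $c$ modulo $k_j$, let $S_{j,c}=\sum_{t\equiv c}I_{t,j}$, summed over $0\le t<T$. Since $I_{t,j}$ depends only on $u_{t-k_j+1},\dots,u_t$, this is a sum of independent Bernoulli variables. Thus $\mathbb Ee^{-\theta S_{j,c}}\le e^{-\theta\mathbb ES_{j,c}/2}$ for $\theta\in[0,1]$.

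Put $\lambda=1/(M^2\tau)$, $\pi_j=2^{-j}/k_j$ and $\theta_j=(j+1)2^{-j}\le1$. Then $\sum_{j,c}\pi_j=1$ and $\lambda\sum_tZ_t=\sum_{j,c}\pi_j\theta_jS_{j,c}$. Hölder's inequality, used as in [14], gives
$$\mathbb Ee^{-\lambda\sum_tZ_t}\le\prod_{j,c}\big(\mathbb Ee^{-\theta_jS_{j,c}}\big)^{\pi_j}\le e^{-\frac\lambda2\sum_t\mathbb EZ_t}.$$
By (B.3), $\mathbb E\exp\big(\lambda(T\|\Delta\|_F^2/32-6\sum_tF_t^2)\big)\le1$. Taking the maximum over $\Delta$ and using (B.2),
$$T\,\mathbb E\|\hat\Delta\|_F^2\le32M^2\tau\log|\mathcal N|+192\big(\mathbb E\|f(\hat\Delta)\|^2+2M^2\tau\big).$$
Substituting (B.1) completes the proof. ∎

### B.3 Proof of Proposition 3

**Construction.** Take $w_t=0$ and $z_t$ Gaussian with variance $\sigma^2$. The state space is the orthogonal sum of spaces $E_j$ and $E_j'$, $0\le j\le k$, each a copy of $(\mathbb R^q)^{\otimes j}$. Its dimension is at most $4r$. Given $Q\in\mathbb R^{r\times r}$ and $v=\bar u/\sqrt q$, let $u\circ A$ act by
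$$\begin{aligned}E_j\to E_{j+1}&:\ x\mapsto\rho\,v\otimes x&&(j<k),\\ E_k\to E_k'&:\ x\mapsto\rho\,Qx,\\ E_j'\to E_{j-1}'&:\ x\mapsto\rho\,(v^\top\otimes I)x&&(j\ge1),\end{aligned}$$
and by zero on $E_0'$. This map is affine in $u$. Let $Bu=(u)_1\in E_0$, let $C$ read $E_0'$, and let $D=0$.

Distinct summands are mapped into distinct summands. So if $\|Q\|\le1$, then $\|u\circ A\|\le\rho$ whenever $\|u\|\le\sqrt p$. Products of length $2k+2$ vanish, so the system belongs to $\mathfrak S_n$.

Only the block $G_{2k+2}$ is nonzero, and its nonzero entries are those of $\Theta=\rho^{2k+1}Q/r$. Hence
$$y_t=\langle\Theta,X_t\rangle+z_t,\qquad\|X_t\|_F^2\le pr^2.$$
Here $X_t$ consists of the corresponding coordinates of $\phi_{t,2k+2}$, and is zero for $t<2k+2$.

**Testing.** We use Assouad's method in the form that permits adaptive designs [15]. Let $\Theta=\delta\Omega$, where $\Omega$ is a uniform sign matrix, $c_0$ is the constant of Lemma 5(b), and
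$$\delta=\min\Big\{\frac{\rho^{2k+1}}{c_0r^{3/2}},\ \frac{\sigma}{2\sqrt{pT}}\Big\}.$$
Then $\|Q\|\le1$ with probability at least $7/8$.

Let $P_\Omega$ be the law of the data, and let $\Omega^{ab}$ be $\Omega$ with entry $(a,b)$ flipped. For any input policy, the chain rule gives
$$\frac1{r^2}\sum_{a,b}\mathrm{KL}(P_\Omega\|P_{\Omega^{ab}})=\frac{2\delta^2}{\sigma^2r^2}\,\mathbb E_{P_\Omega}\sum_t\|X_t\|_F^2\le\frac12 .$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Every estimator therefore gets an expected fraction of at least $1/4$ of the signs wrong. At least $1/8$ of this expectation comes from the event $\|Q\|\le1$, in the additive sense $1/4-1/8$.

Each wrong sign costs at least $\delta^2$. The worst-case risk over $\mathfrak S_n$ is thus at least
$$\delta^2r^2/8\gtrsim\min\{\rho^{4k}/r,\ r^2/T\}.$$
Since $\rho^{4k}=r^{-s}$, this is the claim. ∎

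### B.4 Proof of Proposition 4

Write $y_t=\sum_{k=0}^ty_{t,k}$, where
$$y_{t,0}=Du_t+z_t,\qquad y_{t,k}=C\Pi_{t,k}(Bu_{t-k}+w_{t-k}).\tag{B.4}$$
Given the inputs, $y_{t,k}$ is a number of size $\lesssim\rho^k$ plus a centered subgaussian variable of scale $\lesssim\rho^k$. By Lemma 1, $\mathbb E\,y_{t,k}\phi_{t,\ell}^\top=\mathbf 1\{k=\ell\}G_\ell$. Hence
$$(T-\ell)(\tilde G_\ell-G_\ell)=\sum_kS_k,\qquad S_k=\sum_{\max(k,\ell)\le t<T}\big(y_{t,k}\phi_{t,\ell}^\top-\mathbf 1\{k=\ell\}G_\ell\big).$$
Summands of $S_k$ that are more than $k+\ell$ steps apart depend on disjoint sets of inputs and noise vectors.

**Frobenius norm.** For $t>t'$ we have $\mathbb E\langle\phi_{t,\ell},\phi_{t',\ell}\rangle^2=d_\ell$. This is clear for $\ell=0$. For $\ell\ge1$, the square is a product of $\ell$ factors, the $i$th involving $u_{t-i}$ and $u_{t'-i}$. Integrate $u_{t-1},u_{t-2},\dots$ in this order. Each appears in exactly one remaining factor, which integrates to the constant $q$, or to $p$ for the last factor.

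The summands have equal means, so centering can only decrease their expected inner products. Therefore
$$\mathbb E\|S_k\|_F^2\lesssim T\rho^{2k}\big(d_\ell+(k+\ell)\sqrt{d_\ell}\big)\lesssim T(k+1)\rho^{2k}q^\ell .$$
Minkowski's inequality over $k$ gives the first claim.

**Operator norm.** The middle unfolding of $\phi_{t,\ell}$ has the form $a_tb_t^\top$. Here $\|a_t\|^2,\|b_t\|^2\le h:=q^{\lceil\ell/2\rceil}$, and both vectors have second moment matrix at most $I$.

Split $S_k$ into $k+\ell+1$ residue classes of independent summands. For each class, Lemma 5(c) applies with $v\lesssim T\rho^{2k}h$ and $\beta\lesssim\rho^kh\sqrt{\log T}$. Thus
$$\mathbb E\|S_k^{\langle\lfloor\ell/2\rfloor\rangle}\|\lesssim(k+\ell+1)\rho^k\big(\sqrt{\ell Th}+\ell h\sqrt{\log T}\big).$$
Sum over $k$ and divide by $T-\ell\ge T/2$. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** Let $L'\le L$ be the largest integer with $q^{L'}\le T^{2/(s+2)}$. Use $\tilde G_\ell$ for $\ell\le L'$ and zero afterwards. By Proposition 4, the estimated blocks contribute $\lesssim q^{L'}/T$. If $L'<L$, the other blocks contribute $\lesssim\rho^{2L'}\lesssim T^{-s/(s+2)}$.

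**Lower bound.** As in [16], we use that the average risk of a linear estimator depends only on the second moments of the prior. We construct a prior on stable systems under which one block is isotropic.

Let $\ell\in[1,L]$ be the largest integer with $q^{\ell-1}\le T^{2/(s+2)}$, and let $h=2^q$. Take the standard anticommuting matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes i}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(p-i)},\qquad0\le i\le p .$$
They are symmetric and satisfy $(\sum_iv_i\Gamma_i)^2=\|v\|^2I_h$.

The state space consists of $\ell$ copies of $\mathbb R^h$, so its dimension is at most $n$. With independent uniform signs $\omega_{j,i}$, define the system as follows.

- $A_i$ maps copy $j+1$ to copy $j$ by $\rho q^{-1/2}\omega_{j,i}\Gamma_i$, and vanishes on copy $1$.
- $Be_i=\omega_{\ell,i}e_i$ in copy $\ell$, and $D=0$.
- $C$ reads copy $1$ through $c=h^{-1/2}(\omega_{0,1},\dots,\omega_{0,h})$.

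Then $\|u\circ A\|\le\rho$ on $\mathcal U$ and products of length $\ell$ vanish, so every such system is in $\mathfrak S_n$. Only $G_\ell$ is nonzero, and its entries are
$$(\rho/\sqrt q)^{\ell-1}\ \omega_{1,i_1}\cdots\omega_{\ell,i_\ell}\ c^\top\Gamma_{i_1}\cdots\Gamma_{i_{\ell-1}}e_{i_\ell}.$$
These are centered and uncorrelated, with common variance $\theta=(\rho^2/q)^{\ell-1}/h$.

Take $w_t=0$ and $z_t$ Gaussian with variance $\sigma^2$, and condition on the inputs. Then $y=\Phi G_\ell^\top+z$ with $\operatorname{tr}\Phi^\top\Phi\le Td_\ell$. A linear estimator has the same average risk under this prior as under the centered Gaussian prior with covariance $\theta I$. That risk is at least the Gaussian Bayes risk, and by convexity
$$\operatorname{tr}\big(\theta^{-1}I+\sigma^{-2}\Phi^\top\Phi\big)^{-1}\ge\frac{d_\ell}{\theta^{-1}+T/\sigma^2}\gtrsim\min\{\rho^{2\ell},\ q^\ell/T\}.$$
The choice of $\ell$ gives $\rho^{2\ell}=q^{-s\ell/2}\gtrsim q^\ell/T$ and $q^\ell\ge\min\{q^L,T^{2/(s+2)}\}$. ∎

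## Appendix D: Proof of Theorem 3

We may assume that $T$ exceeds a constant, since otherwise the zero estimator suffices.

### D.1 Independent Inputs

Let $L_0$ be the largest integer with $q^{L_0}\le T^{2/(s+1)}$. Put $\hat G_0=\tilde G_0$, and $\hat G_\ell=0$ for $\ell>L_0$. For $1\le\ell\le L_0$, let $\hat G_\ell$ be the Euclidean projection of $\tilde G_\ell$ onto
$$\{X:\|X^{\langle\lfloor\ell/2\rfloor\rangle}\|_*\le K\rho^\ell\}.$$
This is singular value shrinkage, and the analysis follows the pattern of [4, 17]. Since $q^{L_0}\le T^2$, forming the matrices and their singular value decompositions takes $\tilde O(T^3)$ operations.

The set above is convex and contains $G_\ell$, so $\|\hat G_\ell-G_\ell\|_F^2\le\langle\tilde G_\ell-G_\ell,\hat G_\ell-G_\ell\rangle$. Bound the right side either by Cauchy–Schwarz or by duality of the operator and nuclear norms. Since $q^{\ell/2}\log T\lesssim T$, Proposition 4 gives
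$$\mathbb E\|\hat G_\ell-G_\ell\|_F^2\lesssim\min\Big\{\frac{q^\ell}T,\ \frac{\ell^2q^{\ell(1-s)/4}}{\sqrt T}\Big\}.$$

The blocks with $q^\ell\le T^{2/(s+3)}$ contribute $\lesssim T^{-(s+1)/(s+3)}$ by the first bound. For each of the other $\lesssim\log T$ blocks up to $L_0$, the quantity $q^{\ell(1-s)/4}/\sqrt T$ is at most $T^{-(s+1)/(s+3)}$ if $s\ge1$, and at most $T^{-s/(s+1)}$ if $s<1$. The blocks beyond $L_0$ contribute $\lesssim\rho^{2L_0}\lesssim T^{-s/(s+1)}$. ∎

### D.2 Designed Inputs

We run a noisy version of the randomized tensor-train decomposition [18]. Chosen input strings play the role of queries in automata learning [19].

Let $r=\lceil T^{1/(s+3)}\rceil$ and $L_0=\lceil\log T/\log(1/\rho)\rceil$. Use i.i.d. inputs for the first half of the trajectory, and estimate the blocks with $q^\ell\le r^2$ by correlation. Estimate the blocks beyond $L_0$ by zero. These two groups contribute $\lesssim r^2/T$. Every remaining block has $\rho^{2\ell}\le r^{-s}$. Fix one of them.

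**Step 1) Experiments.** Choose an integer $h\lesssim\log T$ with $\rho^{2h}q^{L_0}\le1/T$. To query a string $v\in\mathcal U^\ell$, draw a fresh uniform sign $\omega$. Play $h$ fresh uniform inputs, then $\omega v_\ell,v_{\ell-1},\dots,v_1$, and then one more fresh input at time $t$. Record $Y=\omega y_t$.

Using (B.4), split $Y=Y^0+Y^1$, where $Y^0=\omega\sum_{j\le h+\ell}y_{t,j}$. The variable $Y^0$ involves only the inputs and noise of this experiment. Given the inputs, the second moments of $Y^0$ and $Y^1$ are $\lesssim1$ and $\lesssim\rho^{2h}$ respectively. Moreover,
$$\mathbb E[Y^0\mid v]=\langle G_\ell,\psi(v)\rangle.$$
Indeed, the noise is centered, the terms $j<\ell$ are odd in $\omega$, and the input-driven terms with $j>\ell$ are linear in a fresh centered input.

**Step 2) The algorithm.** Start with $U_0=1$. For $k=1,\dots,\ell$:

1. Put $W_k=U_{k-1}\otimes I_q$, and draw independent uniform strings $b_1,\dots,b_r$ of length $\ell-k$.
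2. For each $i$, query $N_0$ strings $(a,b_i)$ with fresh uniform $a\in\mathcal U^k$. Let $\hat g_i$ be the average of $Y\,W_k^\top\psi(a)$.
3. If $k<\ell$, let $V_k$ be an orthonormal basis of $\mathrm{span}(\hat g_1,\dots,\hat g_r)$, and put $U_k=W_kV_k$. If $k=\ell$, output $\hat G_\ell=W_\ell\hat g_1$.

The inputs do not depend on the outputs. There are at most $L_0^2$ stages over all blocks, so some $N_0\asymp T/(r\log^3T)$ fits in the second half of the trajectory. We store only the matrices $V_k$ and the final vector. Each $W_k^\top\psi(a)$ is then computed in $O(kqr^2)$ operations, and the total cost is $\tilde O(Tr^2)\le\tilde O(T^{5/3})$.

**Step 3) Error of the averages.** Let $g_i=W_k^\top G_\ell^{\langle k\rangle}\psi(b_i)$. Condition on the earlier stages and on the strings $b_i$. The vectors $Y^0W_k^\top\psi(a)$ are then independent, with mean $g_i$ and second moment $\lesssim\|W_k\|_F^2\le qr$. The $Y^1$ terms contribute $\lesssim\rho^{2h}q^{L_0}\le1/T$ in mean square. Hence
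$$\mathbb E\|\hat g_i-g_i\|^2\lesssim r/N_0.\tag{D.1}$$

**Step 4) Error of the projections.** The spaces $\mathrm{range}(U_k)\otimes(\mathbb R^q)^{\otimes(\ell-k)}$ decrease with $k$. By Pythagoras,
$$\|\hat G_\ell-G_\ell\|_F^2=\sum_{k=1}^{\ell-1}\|\Lambda_kR_{\ell-k}\|_F^2+\|\hat g_1-g_1\|^2,\qquad\Lambda_k:=(I-V_kV_k^\top)W_k^\top O_k,$$
where the last term refers to stage $\ell$.

Fix $k<\ell$. The vectors $\chi_i=R_{\ell-k}\psi(b_i)$ are i.i.d., with second moment matrix $\Sigma=R_{\ell-k}R_{\ell-k}^\top$ of rank at most $q^{L_0}$. By (A.1), $\|\chi_i\|\le\beta:=\sqrt p\,\kappa\rho^{\ell-k-1}$. Put $\mu=16\beta^2\log(Tq^{L_0})/r$. We claim that, with probability at least $1-1/T$,
$$\Sigma\preceq\frac2r\sum_i\chi_i\chi_i^\top+\mu I.\tag{D.2}$$
This is trivial if $\mu\ge\beta^2$. Otherwise, apply Lemma 5(d) on the range of $\Sigma$ to the matrices
$$(\Sigma+\mu I)^{-1/2}(\chi_i\chi_i^\top+\mu I)(\Sigma+\mu I)^{-1/2},$$
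which have mean $I$ and norm at most $2\beta^2/\mu$.

Since $\hat g_i\in\mathrm{range}(V_k)$, we have $\Lambda_k\chi_i=(I-V_kV_k^\top)(g_i-\hat g_i)$. On the event (D.2), therefore,
$$\|\Lambda_kR_{\ell-k}\|_F^2\le\frac2r\sum_i\|\hat g_i-g_i\|^2+\mu\|O_k\|_F^2,$$
and $\mu\|O_k\|_F^2\lesssim\rho^{2\ell}\log T/r$. Off that event, the left side is at most $\|G_\ell\|_F^2\lesssim1$.

By (D.1), each stage contributes $\lesssim r^2\log^3T/T+r^{-1-s}\log T$ in expectation. Summing over at most $L_0^2$ stages completes the proof. ∎

## Appendix E: Miscellaneous Lemmas & Concentration Tools

**Lemma 5.** *The following facts are standard.*

*(a) (Volume bound; see [20, §4.2].) The unit ball of a $d$-dimensional normed space has a $\delta$-net of size at most $(1+2/\delta)^d$.*

*(b) ([20, Theorem 4.4.5].) There is an absolute constant $c_0$ such that an $r\times r$ matrix $\Omega$ of independent uniform signs satisfies $\|\Omega\|\le c_0\sqrt r$ with probability at least $7/8$.*

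*(c) ([21, Theorem I].) Let $Z_i$ be independent centered $d\times d'$ random matrices. Put*
$$v=\max\Big\{\Big\|\sum_i\mathbb EZ_iZ_i^\top\Big\|,\ \Big\|\sum_i\mathbb EZ_i^\top Z_i\Big\|\Big\},\qquad\beta^2=\mathbb E\max_i\|Z_i\|^2,$$
*and $\gamma=4(1+2\lceil\log(d+d')\rceil)$. Then $(\mathbb E\|\sum_iZ_i\|^2)^{1/2}\le\sqrt{\gamma v}+\gamma\beta$.*

*(d) ([22, Theorem 1.1].) Let $Z_1,\dots,Z_r$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $H$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1r\sum_iZ_i\Big)\le\frac12\Big)\le d\,e^{-r/(8H)}.$$
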